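\documentclass[10pt]{article}
\usepackage[a4paper,margin=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Sp}{\mathrm{Sp}}

\title{Rate Transfer for Disordered Strips: Spectral Transition and Localization Length via Stochastic Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
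We determine the spectral type of the Anderson model on a half-strip of any width $W$ when the disorder decays like $\lambda n^{-\vartheta}$, $0<\vartheta\le1/2$. For $\vartheta<1/2$ the spectrum is pure point. For $\vartheta=1/2$ it is pure point where $\lambda^2\gamma(E)>1/2$, and singular continuous of exact local dimension $1-2\lambda^2\gamma(E)$ where $\lambda^2\gamma(E)<1/2$. Here $\gamma(E)$ is the smallest positive Lyapunov exponent of an explicit stochastic differential equation (SDE). We also prove that $\gamma(E)$ has order exactly $1/W$ outside a small set of energies. This gives the Thouless law $W/\lambda^2$ for the localization length in the limit of weak constant disorder. The proofs compare a Lyapunov function of the SDE with the transfer matrices on restarted windows of fixed diffusion time.
\end{abstract}

\noindent\textbf{Keywords:} Random Schr\"odinger Operators, Stochastic Approximation, Lyapunov Exponents

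\section{Introduction}

A random potential that decays at infinity can produce any spectral type, depending on how fast it decays. On the half-line the classification is classical. We ask what it becomes on a strip, where several propagating modes scatter into one another and into evanescent modes.

Consider the operator on $\ell^2(\mathbb N;\CC^W)$ given by
\begin{equation}\label{eq:H}
(H\psi)(n)=\psi(n+1)+\psi(n-1)+A\psi(n)+a_n\Omega_n\psi(n),\qquad \psi(0)=0,\qquad a_n=\lambda n^{-\vartheta}.
\end{equation}
The matrix $A$ is real symmetric, and $\Omega_n=\diag(\omega(n,1),\dots,\omega(n,W))$ has independent entries of mean zero and variance one. For the \emph{standard strip} $\mathbb N\times\{1,\dots,W\}$, $A$ is the adjacency matrix of a path.

The transfer matrices $T_n$ of the equation $H\psi=E\psi$ drive a noisy recursion with stepsizes $a_n^2$. Its natural clock is $t_n=\sum_{k\le n}a_k^2$. Over a bounded interval of this clock, the propagating modes are close in law to the solution $Z_t$ of a matrix SDE. Write $s_1\ge s_2\ge\cdots$ for singular values, and suppose there are $d$ propagating and $r=W-d$ evanescent modes. A generator calculation produces numbers $\gamma_1\ge\dots\ge\gamma_d>0$ with
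\[
\text{SDE rate:}\qquad \log s_j(Z_t)=\gamma_jt+o(t).
\]
The spectral type is decided as $t_n\to\infty$, beyond the range of the diffusion approximation. Theorem~\ref{thm:transfer} shows that the rates survive. For $0<\vartheta\le1/2$, almost surely,
\[
\text{Strip rate:}\qquad \log s_{r+j}(T_n\cdots T_1)=\gamma_jt_n+o(t_n).
\]

We give two applications, both governed by $\gamma=\gamma_d$. Theorem~\ref{thm:length} treats constant disorder. The inverse localization length is $\lambda^2\gamma+O(\lambda^3)$, and on the standard strip $\gamma$ lies between two multiples of $1/W$ at most energies. Theorem~\ref{thm:spectral} treats decaying disorder. It gives the spectral type, the exact decay of the eigenfunctions, and the local dimension of the spectral measure. Together they place the transition for $\vartheta=1/2$ at a coupling $\lambda$ of order $\sqrt W$.

\subsection{Related work.}

The method comes from Walton \cite{Wal}, who derives convergence rates for stochastic gradient descent from an associated SDE. He compares only the expectation of a Lyapunov function, does so on a window of fixed diffusion time, and restarts the SDE on the next window. His theorem does not apply directly here: our limiting noise does not vanish, our covariances oscillate, and the evanescent modes introduce memory. We follow his scheme and prove the comparison that we need.

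For $W=1$, Simon \cite{Sim} found dense point spectrum when $\vartheta<1/2$. Delyon, Simon and Souillard \cite{DSS} found the transition at $\vartheta=1/2$; see also \cite{KU}. Kiselev, Last and Simon \cite{KLS} obtained the exact threshold and local dimension using scalar Pr\"ufer variables. On strips, absolutely continuous spectrum is known for square-summable disorder \cite{FHS,GoS}, and localization is known for stationary disorder \cite{GM,KS,KLSp}. To our knowledge the range $0<\vartheta\le1/2$ between these results has been open for $W\ge2$.

Thouless \cite{Tho} predicted that the localization length of a wire is proportional to its number of channels. Schulz-Baldes \cite{SB} expressed the $\lambda^2$ term of the smallest exponent through averages that still depend on $\lambda$, and deduced a lower bound of order $\lambda^2/W$. Formula \eqref{eq:gamma} and the lower bound in Theorem~\ref{thm:length} are diffusion counterparts of his results. Sadel and Schulz-Baldes \cite{SSB} identify such limiting averages when the unperturbed dynamics is a rotation, which excludes evanescent modes. We know of no earlier upper bound of order $\lambda^2/W$ for the Anderson strip.

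Finite-horizon SDE limits for these transfer matrices are due to Bachmann and De Roeck \cite{BD}, Valk\'o and Vir\'ag \cite{VV}, and Sadel and Vir\'ag \cite{SV}. Lemma~\ref{lem:reduce} is a variable-step, symplectic version of the elimination of evanescent modes in \cite{SV}. Correcting a logarithmic norm by the solution of a Poisson equation is a standard device. Our spectral arguments use Ruelle's deterministic multiplicative ergodic theorem \cite{Rue}, spectral averaging \cite{SW}, and the idea of power-law subordinacy \cite{JL}. Goldsheid and Sodin \cite{GS} study, for stationary disorder, whether eigenfunctions decay at exactly the slowest rate.

\section{The finite window framework for transfer matrices}

Assumption~\ref{ass} below is in force throughout.

\subsection{Notation}

On $\CC^d$ put $\langle z,z'\rangle=z^*z'$. We regard $\CC^d$ as $\R^{2d}$, with inner product $\re\langle\cdot,\cdot\rangle$ and symplectic form $\im\langle\cdot,\cdot\rangle$. Its real symplectic group is $\Sp$. For $\theta\in(\R/2\pi\mathbb Z)^d$ we write $e^{i\theta}=\diag(e^{i\theta_j})$, and $d\theta$ is normalized Haar measure. The $\sigma$-field $\cF_n$ is generated by $\Omega_1,\dots,\Omega_n$. Unless stated otherwise, constants may depend on $A$, $E$ and the law of the disorder.

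\subsection{The strip as a stochastic recursion}

Put $Y_n=(\psi(n+1),\psi(n))$. The equation $H\psi=E\psi$ at site $n$ reads
\[
Y_n=T_nY_{n-1},\qquad T_n=\begin{pmatrix}E-A-a_n\Omega_n&-I\\ I&0\end{pmatrix}.
\]
Let $E_j$ and $\varphi_j$ be the eigenvalues and real orthonormal eigenvectors of $A$. Set
\[
\Sigma=\bigcup_j[E_j-2,E_j+2],\qquad \kappa_{jl}=\sum_{x=1}^W\varphi_j(x)^2\varphi_l(x)^2 .
\]
Channel $j$ is \emph{open} if $|E-E_j|<2$ and \emph{closed} if $|E-E_j|>2$. Label the open channels $1,\dots,d$, and write $E-E_j=2\cos k_j$ and $v_j=\sin k_j$ with $0<k_j<\pi$. We call $E\in\Sigma$ \emph{regular} if every channel is open or closed, and $\ell\cdot k\notin2\pi\mathbb Z$ for all $\ell\in\mathbb Z^d$ with $0<\|\ell\|_1\le4$.

All but countably many $E\in\Sigma$ are regular. Indeed, for $\ell\ne0$ the function $\ell\cdot k(E)$ is analytic on the interval where all channels with $\ell_j\neq0$ are open. It is nonconstant, because the $E_j$ are distinct and so exactly one term of its derivative diverges at the right endpoint.

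For a real symmetric $W\times W$ matrix $B$, define an element of the Lie algebra of $\Sp$ by
\[
K(\theta;B)z=ie^{-i\theta}\widehat B\,\re(e^{i\theta}z),\qquad
\widehat B_{jl}=\frac{\varphi_j\cdot B\varphi_l}{\sqrt{v_jv_l}},\quad j,l\le d .
\]
Note that $K(\theta;B)^2=0$. When $B$ is the projection onto coordinate $x$, we obtain
\begin{equation}\label{eq:K}
K_x(\theta)z=ib\,\re\langle b,z\rangle,\qquad b=b_x(\theta)=\bigl(e^{-i\theta_j}\varphi_j(x)/\sqrt{v_j}\bigr)_{j\le d}.
\end{equation}

\begin{lemma}[Removal of the closed channels]\label{lem:reduce}
Let $E$ be regular. Take $n_0\ge2$ with $a_{n_0}$ sufficiently small.
\begin{enumerate}
\item[\rm(a)] There are splittings $\R^{2W}=U_n\oplus C_n\oplus S_n$, $n\ge n_0$, of dimensions $r,2d,r$ and with uniformly bounded projections. Each $T_n$ maps the splitting at $n-1$ to that at $n$. The spaces $U_n$ are expanded, and the $S_n$ contracted, at an exponential rate bounded below in terms of $A$ and $E$.
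\item[\rm(b)] There are isomorphisms $C_n\to\CC^d$, uniformly bounded together with their inverses, that turn $T_n|_{C_{n-1}}$ into an $\cF_n$-measurable matrix $G_n=\exp\Xi_n\in\Sp$. With $\theta_n=(n-1)k$,
\begin{equation}\label{eq:Xi}
\Xi_n=a_n\sum_x\omega(n,x)K_x(\theta_n)+O(a_n^2),\qquad
\E[\Xi_n\mid\cF_{n-1}]=a_n^2K(\theta_n;\Theta)+O(a_n^3).
\end{equation}
The error bounds are deterministic, and $\Theta$ is the deterministic symmetric matrix in \eqref{eq:Theta}.
\end{enumerate}
\end{lemma}

\subsection{The associated SDE}

Put $K_0=\int K(\theta;\Theta)\,d\theta=\frac i2\diag(\widehat\Theta_{jj})$. Choose finitely many Lie algebra elements $K^{(q)}$ with $\sum_qK^{(q)}\otimes K^{(q)}=\sum_x\int K_x(\theta)\otimes K_x(\theta)\,d\theta$. The SDE matching the phase-averaged moments in \eqref{eq:Xi} is
\begin{equation}\label{eq:SDE}
dZ_t=K_0Z_t\,dt+\sum_qK^{(q)}Z_t\circ dB^q_t,\qquad Z_0=I,
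\end{equation}
where the $B^q$ are independent Brownian motions.

We measure growth through frames. Let $e=(e_1,\dots,e_d)\in U(d)$ be a unitary frame and let $g\in\Sp$. The symplectic form vanishes on the real span of $ge_1,\dots,ge_d$. Real Gram--Schmidt orthonormalization of these vectors therefore gives another unitary frame $g\cdot e$. Define $\sigma(g,e)\in\R^d$ by
\[
\sigma_1+\dots+\sigma_l=\log\|ge_1\wedge\dots\wedge ge_l\|,\qquad l\le d,
\]
with real exterior products. Then $g(e,y)=(g\cdot e,\,y+\sigma(g,e))$ is a smooth action of $\Sp$ on states $X=(e,y)\in U(d)\times\R^d$.

Write $\partial_KF(X)=\frac{d}{d\epsilon}F(\exp(\epsilon K)X)|_{\epsilon=0}$. The process $Z_tX$ has semigroup $P_tF(X)=\E F(Z_tX)$ and generator
\[
\cL=\int\cL_\theta\,d\theta,\qquad \cL_\theta=\frac12\sum_x\partial_{K_x(\theta)}^2+\partial_{K(\theta;\Theta)} .
\]

\subsection{Lyapunov functions for the associated SDE}

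\begin{lemma}[Generator identity]\label{lem:gen}
The frame process $Z_t\cdot e$ has a unique invariant probability measure $\nu$. For $j\le d$ there are a smooth function $\chi_j$ on $U(d)$ and a number $\gamma_j=\gamma_j(E)$ such that
\[
V_j(e,y)=y_j+\chi_j(e)\quad\text{satisfies}\quad \cL V_j=\gamma_j .
\]
Writing $\eta=e_d$ for the last vector of the frame,
\begin{equation}\label{eq:gamma}
\gamma(E):=\gamma_d(E)=\frac18\int\sum_{j,l\le d}(2-\delta_{jl})\,\kappa_{jl}\,\frac{|\eta_j|^2|\eta_l|^2}{v_jv_l}\,d\nu>0 .
\end{equation}
\end{lemma}

By It\^o's formula, $P_tV_j=V_j+\gamma_jt$. For $W=1$ and $A=0$, formula \eqref{eq:gamma} gives $\gamma=1/(8-2E^2)$, the value in \cite{KLS}.

\subsection{The finite-window transfer mechanism}

\emph{Weak comparison.} Let $N(m)=\min\{n:t_n-t_m\ge1\}$ and $G_{n,m}=G_n\cdots G_{m+1}$. Started from the same state at time $m$, the recursion and the SDE give the same expectation to $V_j$, up to an error $O(a_m)$, until time $N(m)$. This is Proposition~\ref{prop:window}.

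\emph{Restarting.} At time $N(m)$ we start the SDE afresh from the current state. Each window adds about $\gamma_j$ to $V_j$, and its error does not depend on the incoming frame. When $a_n\to0$, the errors from the first $i$ windows therefore total $o(i)$.

\emph{From growth to decay.} Since each window has bounded diffusion length, its matrix has norm $e^{o(i)}$. This is the condition that lets us convert growth of singular values into decay of individual solutions.

\section{Rate transfer under primitive assumptions}

\subsection{Primitive assumptions}

\begin{assumption}\label{ass}
The $\omega(n,x)$ are independent, identically distributed and bounded, with mean zero and variance one. The eigenvalues of $A$ are simple, and $\kappa_{jl}>0$ for all $j,l$. Finally, $\lambda>0$ and $0\le\vartheta\le1/2$.
\end{assumption}

The standard strip qualifies. There $E_j=2\cos\frac{\pi j}{W+1}$ and $\varphi_j(x)=\sqrt{2/(W+1)}\sin\frac{\pi jx}{W+1}$. In this labelling,
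\begin{equation}\label{eq:kappa}
(W+1)\kappa_{jl}=1+\tfrac12\mathbf 1_{\{j=l\}}+\tfrac12\mathbf 1_{\{j+l=W+1\}} .
\end{equation}

\subsection{Main rate-transfer theorem}

\begin{theorem}[Transfer of the Lyapunov spectrum]\label{thm:transfer}
Let $E$ be regular and $j\le d$. If $0<\vartheta\le1/2$, then almost surely
\[
\lim_{n\to\infty}t_n^{-1}\log s_{r+j}(T_n\cdots T_1)=\gamma_j(E).
\]
In particular $\gamma_1\ge\dots\ge\gamma_d$. If $\vartheta=0$ and $\lambda$ is sufficiently small, then almost surely every limit point of the sequence on the left is within $C\lambda$ of $\gamma_j(E)$, where $C$ does not depend on $\lambda$.
\end{theorem}

\subsection{Decaying solutions}

A \emph{tail solution} is a sequence $(\psi(n))_{n\ge1}$ that solves the eigenvalue equation at all sites $n\ge2$. We identify it with $(Y_n)_{n\ge1}$. Let $\cS$ be the space of tail solutions that tend to zero. Let $\cS_0\subset\cS$ consist of those with $\limsup t_n^{-1}\log\|Y_n\|<-\gamma$.

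\begin{proposition}[Dichotomy]\label{prop:dich}
Let $0<\vartheta\le1/2$ and let $E$ be regular. Almost surely $\dim\cS=W$, $\cS_0\ne\cS$, and $t_n^{-1}\log\|Y_n\|\to-\gamma$ for every $Y\in\cS\setminus\cS_0$. Moreover, take any complement $\cU$ of $\cS$ and write $Y=Y^s+Y^u$ accordingly. For each $\epsilon>0$ there is a finite random $C$ such that, for all tail solutions and all $1\le n\le n'$,
\begin{equation}\label{eq:dich}
\|Y^s_{n'}\|\le Ce^{-\gamma(t_{n'}-t_n)+\epsilon t_{n'}}\|Y_n\|,\qquad
\|Y^u_{n}\|\le Ce^{-\gamma(t_{n'}-t_n)+\epsilon t_{n'}}\|Y_{n'}\| .
\end{equation}
\end{proposition}

Both results are proved in Appendix~\ref{app:transfer}.

\section{Applying the rate-transfer method}

\subsection{Constant disorder: the localization length}

Let $\vartheta=0$, and let $L_j(\lambda,E)=\lim n^{-1}\log s_j(T_n\cdots T_1)$ be the Lyapunov exponents. The localization length is $1/L_W$.

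\begin{theorem}[Thouless law at weak disorder]\label{thm:length}
At every regular energy, $L_{r+j}=\lambda^2\gamma_j+O(\lambda^3)$ as $\lambda\to0$, for all $j\le d$. In particular $L_W=\lambda^2\gamma+O(\lambda^3)$. On the standard strip,
\begin{equation}\label{eq:width}
\frac{3}{16(W+1)}\le\gamma(E)\le\frac{C_0}{W+1}\left(\frac{\sum_{j\le d}v_j^{-3/2}}{\sum_{j\le d}v_j^{-1}}\right)^{4},
\end{equation}
where $C_0$ is an absolute constant. For every $\delta>0$ there is a constant $C_\delta$, independent of $W$, such that $\gamma\le C_\delta/W$ at all regular points of an open set $O\subset\Sigma$ with $\mathrm{Leb}(\Sigma\setminus O)\le\delta$.
\end{theorem}

\begin{proof}
\emph{Transfer.} The expansion is Theorem~\ref{thm:transfer} with $t_n=\lambda^2n$.

\emph{Generator estimate.} Put $D=\diag(1/v_j)$ and $h=\eta^*D\eta$. By \eqref{eq:gamma} and \eqref{eq:kappa},
\begin{equation}\label{eq:h}
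\frac{3}{16(W+1)}\int h^2\,d\nu\le\gamma\le\frac{3}{8(W+1)}\int h^2\,d\nu .
\end{equation}
The lower bound follows from $h\ge1$. The estimate $h\le\|D\|$ is too weak for the upper bound, since $\|D\|^2$ is typically of order $W$. We must show that $\eta$ does not concentrate on the slow channels. For $f=\eta^*D^{1/2}\eta$, Appendix~\ref{app:width} proves the drift inequality
\begin{equation}\label{eq:drift}
(W+1)\,\cL(f^2)\le-(\tr D)\,h^2+56\,(\tr D^{3/2})\,h^{3/2}.
\end{equation}
The left side has $\nu$-integral zero. H\"older's inequality then gives $\int h^2d\nu\le(56\tr D^{3/2}/\tr D)^4$, which proves \eqref{eq:width}.

\emph{Typical energies.} We have $\int_\Sigma\tr D^{3/2}\,dE=W\int_{-2}^2(1-s^2/4)^{-3/4}ds=C_1W$, with $C_1$ absolute. Let $O$ consist of the energies in $\Sigma$, other than the points $E_j\pm2$, with $|E|<4-\delta/4$ and $\tr D^{3/2}<2C_1W/\delta$. This set is open, and Markov's inequality gives $\mathrm{Leb}(\Sigma\setminus O)\le\delta$. For $E\in O$, the angles $s\in(0,\pi)$ with $|E-2\cos s|<2$ form an interval of length at least some $c_\delta>0$. Hence $2d\ge d+1\ge c_\delta(W+1)/\pi$. Since $\tr D\ge d$, the ratio in \eqref{eq:width} is bounded on $O$ in terms of $\delta$ alone.
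\end{proof}

\subsection{Decaying disorder: the spectral transition}

When $\vartheta>0$ the potential is compact, so $\Sigma$ is the essential spectrum of $H$. Let $\mu_x$ be the spectral measure of the site $(1,x)$, and put $\mu=\sum_x\mu_x$. The first column of the strip is cyclic, so $\mu$ determines the spectral type.

\begin{theorem}[Spectral transition on a strip]\label{thm:spectral}
Let $0<\vartheta\le1/2$, and suppose that the law of $\omega(n,x)$ is absolutely continuous. The following statements hold almost surely.
\begin{enumerate}
\item[\rm(a)] $H$ has no absolutely continuous spectrum. For $\mu$-almost every $E\in\Sigma$, the bounded solutions of $H\psi=E\psi$ with $\psi(0)=0$ form a line, and the nonzero ones satisfy
\[
\log\bigl(|\psi(n)|+|\psi(n+1)|\bigr)=-(\gamma(E)+o(1))\,t_n .
\]
\item[\rm(b)] If $\vartheta<1/2$, the spectrum is pure point. Each eigenvalue in $\Sigma$ is simple, and its eigenfunction decays as in {\rm(a)}, with $t_n\sim\lambda^2n^{1-2\vartheta}/(1-2\vartheta)$.
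\item[\rm(c)] If $\vartheta=1/2$, the spectrum is pure point on $\{\lambda^2\gamma>1/2\}$ and purely singular continuous on $\{\lambda^2\gamma<1/2\}$. At $\mu$-almost every point of the latter set,
\[
\lim_{\delta\downarrow0}\frac{\log\mu([E-\delta,E+\delta])}{\log\delta}=1-2\lambda^2\gamma(E).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:spectral}.

\emph{Discussion.} Consider the standard strip with $\vartheta=1/2$. By Theorem~\ref{thm:length}, the whole spectrum is pure point if $\lambda^2>8(W+1)/3$. It is purely singular continuous on $O$ if $\lambda^2<W/(2C_\delta)$. By \eqref{eq:h}, $\gamma$ diverges at the ends of $\Sigma$, so the spectrum near them is pure point for every $\lambda$. The two types therefore coexist at small coupling.

\section{Conclusion and extensions}

One diffusion exponent controls both the spectral transition under decaying disorder and the localization length under weak constant disorder. Its positivity and its dependence on the width follow from generator calculations, and a comparison on windows of unit length carries it back to the strip.

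Several questions remain. The error $O(\lambda^3)$ in Theorem~\ref{thm:length} is not uniform in $W$, so we make no claim about $W\to\infty$ at fixed disorder. We do not decide between point and singular continuous spectrum on $\{\lambda^2\gamma=1/2\}$. For all but countably many $\lambda$ this set is Lebesgue null, and it then almost surely carries no spectral mass, by \eqref{eq:average}. Cross-sections with repeated eigenvalues, and singular laws in Theorem~\ref{thm:spectral}, need further arguments.

\appendix

\section{Finite-window comparison}

\subsection{Proof of Lemma~\ref{lem:reduce}}

\emph{Coordinates.} The $T_n$ preserve the form $[(u,u'),(w,w')]=u\cdot w'-u'\cdot w$. Write $T_n=T(I+a_nN)$, where $T$ is the transfer matrix without disorder and $N(u,u')=(0,\Omega_nu)$. In an open channel put $u_j=\varphi_j\cdot u$, $u'_j=\varphi_j\cdot u'$ and
\[
z_j=\sqrt{v_j}\,u_j+i\,(u_j'-u_j\cos k_j)/\sqrt{v_j}.
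\]
These coordinates identify the sum $\mathsf E^c$ of the open channels symplectically with $\CC^d$, and $T$ acts there as $T_c=e^{ik}$.

The closed channels split into the expanding and contracting spaces $\mathsf E^u$ and $\mathsf E^s$ of $T$. Both are isotropic, meaning that the form vanishes on each, and the form pairs them nondegenerately. Choose a Euclidean norm that makes the three spaces orthogonal, with $T_c$ an isometry and $\|T_u^{-1}\|,\|T_s\|\le\varrho<1$. Subscripts $u,c,s$ denote components and blocks. Directly from the coordinates, $N_{cc}=K(0;\Omega_n)$.

The projection onto $\mathsf E^u$ acts channel by channel. So the first component of the projection of $(0,w)$ is $Jw$, where $J$ is deterministic, real, and diagonal in the basis $(\varphi_j)$. It follows that $N_{cu}N_{uc}=K(0;\Omega_nJ\Omega_n)$. We set
\begin{equation}\label{eq:Theta}
\Theta=-\E[\Omega_nJ\Omega_n].
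\end{equation}

\emph{The splitting.} Put $U_{n_0}=\mathsf E^u$ and $U_n=T_nU_{n-1}$. Then $U_n$ is isotropic and $\cF_n$-measurable. It is the graph of a map $\Gamma_n:\mathsf E^u\to\mathsf E^c\oplus\mathsf E^s$, where, with $\Gamma=\Gamma_{n-1}$,
\[
\Gamma_n=T\bigl\{\Gamma+a_n(N(I+\Gamma))_{c\oplus s}\bigr\}\bigl\{I+a_n(N(I+\Gamma))_u\bigr\}^{-1}T_u^{-1}.
\]
While $\|\Gamma_{n-1}\|\le1$, this gives $\|\Gamma_n\|\le\varrho\|\Gamma_{n-1}\|+Ca_n$. Since $a_{n_0}$ is small and $a_l\le(1+n-l)^{1/2}a_n$ for $l\le n$, induction gives $\|\Gamma_n\|\le Ca_n$. The $\mathsf E^c$ component therefore satisfies
\begin{equation}\label{eq:graph}
\Gamma^c_n=T_c(\Gamma^c_{n-1}+a_nN_{cu})T_u^{-1}+O(a_n^2).
\end{equation}

Run the same argument backwards from $\mathsf E^s$ at a terminal time, and let that time tend to infinity along a subsequence. This produces invariant spaces $S_n$ within $O(a_n)$ of $\mathsf E^s$. Let $C_n$ be the symplectic complement of $U_n\oplus S_n$. It is invariant and within $O(a_n)$ of $\mathsf E^c$. This proves (a).

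\emph{The reduced matrices.} Let $U_n'$ be the symplectic complement of $U_n$, so that $U_n'=U_n\oplus C_n$. Define $\pi_n:U_n'\to\mathsf E^c$ by $\pi_nY=Y_c-\Gamma_n^cY_u$.

Modulo $U_n$, each $Y\in U_n'$ has a unique representative in $\mathsf E^c\oplus\mathsf E^s$. It equals $z+R_nz$, where $z=\pi_nY$, and $R_n:\mathsf E^c\to\mathsf E^s$ is determined by $[z,\Gamma^c_nw]+[R_nz,w]=0$ for $w\in\mathsf E^u$. Thus $R_n$ is $\cF_n$-measurable and $O(a_n)$. The map $\pi_n$ preserves the form and has kernel $U_n$, and its restriction to $C_n$ is close to the identity.

Hence $T_n$ induces the symplectic map $z\mapsto\pi_nT_n(z+R_{n-1}z)$ of $\mathsf E^c$. By \eqref{eq:graph}, it equals
\[
T_c\Bigl\{I+a_nN_{cc}+a_n\bigl(N_{cs}R_{n-1}-\Gamma^c_{n-1}N_{uc}\bigr)-a_n^2N_{cu}N_{uc}+O(a_n^3)\Bigr\}.
\]
The third term in braces is $O(a_n^2)$ and has conditional mean zero given $\cF_{n-1}$. Use $e^{-ink}\pi_n$ as the isomorphism in (b). Then $G_n$ is the expression in braces conjugated by $e^{i\theta_n}$. Taking its logarithm and using $N_{cc}^2=0$ gives \eqref{eq:Xi}. \qed

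\subsection{Proof of Lemma~\ref{lem:gen}}

\emph{Ellipticity.} By \eqref{eq:K}, $K_x(\theta)z=\frac i2(bb^*z+bb^{\top}\bar z)$. Adding $\pi/2$ to every $\theta_j$ changes only the sign of the second term. So the real span of the $K_x(\theta)$ contains the maps $z\mapsto ibb^\top\bar z$. The $(j,l)$ entry of $bb^\top$ is $e^{-i(\theta_j+\theta_l)}\varphi_j(x)\varphi_l(x)/\sqrt{v_jv_l}$, which is nonzero for some $x$ because $\kappa_{jl}>0$. Integrating against $\re(ce^{i(\theta_j+\theta_l)})$, $c\in\CC$, shows that the span contains $z\mapsto S\bar z$ for every complex symmetric $S$.

This class of maps is invariant under unitary changes of basis. We may therefore compute its action on frames at the standard frame. Differentiating Gram--Schmidt gives $S=\Upsilon+R$, where the skew-Hermitian matrix $\Upsilon$ is the velocity of the frame and $R$ is real and upper triangular. Thus $\Upsilon_{lj}=S_{lj}$ for $l>j$, and $\Upsilon_{jj}=i\im S_{jj}$. Every skew-Hermitian matrix arises in this way.

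So $\cL$ is elliptic on the compact connected manifold $U(d)$. By the maximum principle and the Fredholm alternative, it has a unique invariant probability $\nu$, and $\cL\chi=F$ has a smooth solution for every smooth $F$ with $\int F\,d\nu=0$. The function $\cL y_j$ depends only on $e$. Set $\gamma_j=\int\cL y_j\,d\nu$ and solve $\cL\chi_j=\gamma_j-\cL y_j$.

\emph{The growth rates.} The drift $K_0$ generates unitary maps and does not move $y$. Fix $K=K_x(\theta)$ and $l\le d$. Write $\beta_j=\langle e_j,b\rangle$, and let $\beta',\beta''\in\R^l$ be the real and imaginary parts of $(\beta_j)_{j\le l}$. Then $\exp(\epsilon K)e_j=e_j+\epsilon\beta_j'\,ib$. The squared norm of the exterior product of these $l$ vectors is
\[
(1-\epsilon\,\beta'\cdot\beta'')^2+\epsilon^2|\beta'|^2\bigl(|b|^2-|\beta''|^2\bigr).
\]
Put $p=\sum_{j\le l}|\beta_j|^2$ and $\zeta=\sum_{j\le l}\beta_j^2$. It follows that
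\[
\partial_K^2(y_1+\dots+y_l)=|\beta'|^2\bigl(|b|^2-|\beta''|^2\bigr)-(\beta'\cdot\beta'')^2
=\frac{p+\re\zeta}2|b|^2-\frac{p^2-\re(\zeta^2)}4 .
\]
Haar measure is invariant under a common shift of the $\theta_j$, so the terms containing $\zeta$ average to zero. Hence
\[
\cL(y_1+\dots+y_l)=\frac18\sum_x\int\Bigl\{|b|^4-\Bigl(\sum_{j>l}|\beta_j|^2\Bigr)^2\Bigr\}d\theta,
\qquad \cL y_d=\frac18\sum_x\int|\langle\eta,b_x(\theta)\rangle|^4\,d\theta .
\]
Formula \eqref{eq:gamma} now follows from
\begin{equation}\label{eq:fourth}
\int\Bigl|\sum_jc_je^{-i\theta_j}\Bigr|^4d\theta=2\Bigl(\sum_j|c_j|^2\Bigr)^2-\sum_j|c_j|^4 .
\end{equation}
Its integrand is strictly positive. \qed

\subsection{The comparison on one window}

\begin{proposition}\label{prop:window}
Let $m\ge n_0$, let $X$ be an $\cF_m$-measurable state, and put $X_n=G_{n,m}X$. For $m\le n\le N(m)$,
\[
\bigl|\E[V_j(X_n)\mid\cF_m]-P_{t_n-t_m}V_j(X)\bigr|\le Ca_m,\qquad
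\E\Bigl[\max_{m\le n\le N(m)}|V_j(X_n)-V_j(X)|^2\Bigm|\cF_m\Bigr]\le C .
\]
\end{proposition}

\begin{proof}
The derivatives of $V_j$ along the action depend only on the frame, so they are bounded. Taylor's formula and \eqref{eq:Xi} give
\[
V_j(X_l)-V_j(X_{l-1})=\xi_l+a_l^2\,\cL_{\theta_l}V_j(X_{l-1})+O(a_l^3),
\]
where the $\xi_l$ are martingale differences with $|\xi_l|\le Ca_l$. By Lemma~\ref{lem:gen},
\[
\cL_\theta V_j=\gamma_j+\sum_{0<\|\ell\|_1\le4}e^{i\ell\cdot\theta}F_\ell,
\]
where the $F_\ell$ are smooth functions of the frame. Since $E$ is regular, the partial sums of $e^{i\ell\cdot\theta_l}$ over $l$ are bounded. The frame moves by $O(a_l)$ at step $l$, and $a_l$ is nonincreasing. Summation by parts therefore bounds the total contribution of the oscillating terms by $C(a_m^2+\sum_{l=m+1}^na_l^3)$.

We may assume $a_{n_0}\le1$, so that $\sum a_l^2\le2$ on the window. Thus, on every sample path,
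\[
V_j(X_n)=V_j(X)+\gamma_j(t_n-t_m)+\sum_{l=m+1}^n\xi_l+O(a_m).
\]
The first two terms on the right equal $P_{t_n-t_m}V_j(X)$. Taking conditional expectations gives the first claim, and Doob's inequality gives the second.
\end{proof}

\section{Proof of the transfer theorem}\label{app:transfer}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Put $m_0=n_0$, $m_{i+1}=N(m_i)$ and $a_\infty=\lim a_n$. Fix a frame $e$ and let $X_n=G_{n,n_0}(e,0)$. Apply Proposition~\ref{prop:window} from the state $X_{m_i}$ on each window. The increment of $V_j$ has conditional mean $\gamma_j(t_{m_{i+1}}-t_{m_i})+O(a_{m_i})$ and bounded conditional second moment.

By the martingale strong law, the first $i$ centred increments sum to $o(i)$ almost surely. By Chebyshev's inequality and Borel--Cantelli, the oscillation of $V_j$ within window $i$ is also $o(i)$. Since $t_{m_i}\ge i$ and $\chi_j$ is bounded,
\begin{equation}\label{eq:sigma}
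\limsup_n\bigl|t_n^{-1}\sigma_j(G_{n,n_0},e)-\gamma_j\bigr|\le Ca_\infty\qquad\text{almost surely}.
\end{equation}

For $g\in\Sp$, the matrix $g^\top g$ has an eigenbasis $(e_j,ie_j)_{j\le d}$, with $e$ unitary and eigenvalues $s_j^2,s_j^{-2}$. So for $l\le d$ the product $s_1(g)\cdots s_l(g)$ is the maximum of $\|ge_1\wedge\dots\wedge ge_l\|$ over unitary frames. Choose finitely many frames whose products $e_1\wedge\dots\wedge e_l$ span the same space as all such products. The maximum over these frames is comparable to the full maximum, uniformly in $g$. Hence \eqref{eq:sigma} also holds with $\log s_j(G_{n,n_0})$ in place of $\sigma_j$.

By Lemma~\ref{lem:reduce}, the singular values of $T_n\cdots T_1$ agree, up to bounded factors, with those of the three restricted products taken together. The norms of $G_{n,n_0}^{\pm1}$ are at most $e^{Ca_{n_0}n}$. For small $a_{n_0}$ this is below the rate on the closed channels. Therefore $s_{r+j}(T_n\cdots T_1)$ is comparable to $s_j(G_{n,n_0})$, which completes the proof.
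\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dich}]
We use the following result of Ruelle \cite[Proposition 1.3]{Rue}. Let $B_i$ be invertible real matrices of a fixed size with $\limsup i^{-1}\log\|B_i\|\le0$. Suppose that $i^{-1}\log s_q(B_i\cdots B_1)$ converges to a finite limit $\rho_q$ for each $q$. Then there is a basis $(z_q)$ with $i^{-1}\log\|B_i\cdots B_1z_q\|\to\rho_q$.

Apply the second bound of Proposition~\ref{prop:window} with $j=1$, letting $e_1$ run through a real basis of $\CC^d$. Borel--Cantelli gives
\[
\max_{m_i\le n\le m_{i+1}}\log\|G_{n,m_i}\|=o(i).
\]
The same holds for the inverses, because a symplectic matrix and its inverse have equal norm. Also $t_{m_i}\sim i$, since $a_n\to0$. Ruelle's result applies to the window matrices. It gives tail solutions $Y^1,\dots,Y^{2d}$ spanning the spaces $C_n$, with
\[
\|Y^q_n\|=e^{\rho_qt_n+o(t_n)},\qquad (\rho_q)=(\pm\gamma_1,\dots,\pm\gamma_d).
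\]

Write a tail solution as $Y=Y^U+Y^S+\sum_qc_qY^q$, with $Y^U_n\in U_n$ and $Y^S_n\in S_n$. The first two terms have norm at most $C\|Y_n\|$ at time $n$. Since $\det G_n=1$ and $\sum_q\rho_q=0$, Cramer's rule gives $|c_q|\,\|Y^q_n\|\le e^{o(t_n)}\|Y_n\|$, uniformly in $Y$.

The closed channels grow or decay exponentially in $n$, whereas $t_n-t_{n-1}\to0$. It follows that $\cS$ is spanned by the solutions $Y^S$ and the $Y^q$ with $\rho_q<0$. Likewise $\cS_0$ is spanned by the $Y^S$ and the $Y^q$ with $\rho_q<-\gamma$. This proves the first assertions. Estimating term by term proves \eqref{eq:dich} when $\cU$ is spanned by the remaining solutions.

Any other complement is the graph of a linear map $Q:\cU\to\cS$. Passing to it changes $Y^s$ and $Y^u$ by $\mp QY^u$. For $\epsilon<\gamma$ and all $l,l'$, the bounds already proved give
\[
\|(QY^u)_l\|\le Ce^{-(\gamma-\epsilon)t_l}\|Y_1^u\|\le Ce^{-(\gamma-\epsilon)(t_l+t_{l'})}\|Y_{l'}\| .
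\]
So \eqref{eq:dich} holds for this complement too.
\end{proof}

\section{Proof of the drift inequality \eqref{eq:drift}}\label{app:width}

Put $Q=D^{1/2}$, so that $f=\eta^*Q\eta$. The drift $K_0$ only rotates the phases of the coordinates, so it does not affect $f$. Fix $K=K_x(\theta)$, let $P=I-\eta\eta^*$, and put
\[
b_\parallel=Pb,\qquad b_\perp=b-Pb,\qquad \tilde b=\sum_{j<d}\bar\beta_je_j,\qquad w=\tfrac12(b_\parallel+\tilde b)=\sum_{j<d}(\re\beta_j)e_j .
\]

\emph{Derivatives of $f$.} The complex span of the vectors $\exp(\epsilon K)e_j$, $j<d$, is $\{z+i\epsilon b\,w^*z:z\in\operatorname{ran}P\}$. This is the graph over $\operatorname{ran}P$ of
\[
\Delta=\frac{i\epsilon\,b_\perp w^*}{1+i\epsilon\,w^*b}.
\]
The orthogonal projection onto it is $P+\Delta+\Delta^*+\Delta\Delta^*-\Delta^*\Delta+O(\epsilon^3)$. Since $f=\tr Q(I-P)$,
\begin{align*}
\partial_Kf&=-2\re(i\,w^*Qb_\perp),\\
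\tfrac12\partial_K^2f&=-2\re\bigl\{(w^*b)(w^*Qb_\perp)\bigr\}-|w|^2\,b_\perp^*Qb_\perp+|b_\perp|^2\,w^*Qw .
\end{align*}
Under a common shift of the $\theta_j$, the vectors $b$ and $\tilde b$ rotate in opposite directions. Averaging over this shift replaces $(w^*b)(w^*Qb_\perp)$ by $\frac14|b_\parallel|^2b_\parallel^*Qb_\perp$, and $|w|^2$ by $\frac12|b_\parallel|^2$. Hence
\[
\cL f=\sum_x\int\Bigl\{-\tfrac12|b_\parallel|^2\re(b^*Qb_\perp)+|b_\perp|^2w^*Qw\Bigr\}d\theta .
\]
Cauchy--Schwarz gives $(\partial_Kf)^2\le4f|b_\perp|^2w^*Qw$. Using $\cL(f^2)=2f\cL f+\sum_x\int(\partial_Kf)^2d\theta$ and $|b_\parallel|^2=|b|^2-|b_\perp|^2$, we obtain
\begin{equation}\label{eq:f2}
\cL(f^2)\le f\sum_x\int\Bigl\{-|b|^2\re(b^*Qb_\perp)+|b_\perp|^2\bigl(|b^*Qb_\perp|+6\,w^*Qw\bigr)\Bigr\}d\theta .
\end{equation}

\emph{The negative term.} The norm $|b|$ does not depend on $\theta$, and $\int bb^*d\theta=\diag(\varphi_j(x)^2/v_j)$. By \eqref{eq:kappa},
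\[
\sum_x\int|b|^2\re(b^*Qb_\perp)\,d\theta=\sum_{j,l}\kappa_{jl}\,v_l^{-1}v_j^{-3/2}|\eta_j|^2\ge\frac{(\tr D)\,\eta^*D^{3/2}\eta}{W+1}.
\]

\emph{The positive term.} We have
\[
|b^*Qb_\perp|+6\,w^*Qw\le\tfrac12b^*Qb+\tfrac12b_\perp^*Qb_\perp+3\,b_\parallel^*Qb_\parallel+3\,\tilde b^*Q\tilde b .
\]
Each of the four quadratic forms equals $|Q^{1/2}Bb|^2$ for a complex-linear contraction $B$ depending only on the frame. For the last one, take the complex conjugate of $\tilde b$ and use that $Q$ is real.

For complex-linear forms $\phi_1,\phi_2$, Cauchy--Schwarz and \eqref{eq:fourth} give
\[
\int|\phi_1(b)|^2|\phi_2(b)|^2d\theta\le2\int|\phi_1(b)|^2d\theta\int|\phi_2(b)|^2d\theta .
\]
Also $\int bb^*d\theta\le2D/(W+1)$. H\"older's inequality for Schatten norms gives $\tr(QBDB^*)\le\|Q\|_3\|D\|_{3/2}=\tr D^{3/2}$. Therefore
\[
\int|b_\perp|^2|Q^{1/2}Bb|^2d\theta\le\frac{8\,h\tr D^{3/2}}{(W+1)^2}.
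\]
The four coefficients sum to $7$, and there are $W$ values of $x$. Substitution in \eqref{eq:f2} yields
\[
(W+1)\cL(f^2)\le-(\tr D)\,f\,\eta^*D^{3/2}\eta+56\,(\tr D^{3/2})\,fh .
\]
Finally, Cauchy--Schwarz gives $f\,\eta^*D^{3/2}\eta\ge h^2$ and $f\le h^{1/2}$. This proves \eqref{eq:drift}. \qed

\section{Proof of the spectral transition}\label{app:spectral}

\subsection{The boundary condition}

Some tail solutions decay faster than $e^{-\gamma t_n}$. The next lemma shows that a random boundary condition does not select them.

\begin{lemma}\label{lem:boundary}
Under the hypotheses of Theorem~\ref{thm:spectral}, fix a regular $E$ and a coordinate $x$. The following hold almost surely.
\begin{enumerate}
\item[\rm(i)] $\cS=\{\psi:\psi(2)=M\psi(1)\}$ for a real symmetric matrix $M$. We may thus identify $\cS$ with $\R^W$ through $\psi(1)$.
\item[\rm(ii)] Put $\Lambda=A-E+M+a_1\Omega_1$. Deleting row and column $x$ of $\Lambda$ leaves an invertible matrix. The unique vector $u$ with $u_x=1$ and $(\Lambda u)_{x'}=0$ for all $x'\ne x$ lies outside $\cS_0$.
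\item[\rm(iii)] $\det\Lambda\ne0$.
\end{enumerate}
Properties {\rm(i)} and {\rm(ii)} do not involve $\omega(1,x)$.
\end{lemma}

\begin{proof}
Condition on $\Omega_n$, $n\ge3$. The values $Y_2$ of the solutions in $\cS$ are then fixed. They have the form $(Pc,Rc)$, $c\in\R^W$, where $P$ and $R$ have no common null vector. The symplectic form is conserved and these solutions tend to zero, so $R^\top P$ is symmetric. We have $\psi(1)=Bc$, where $B=(E-A-a_2\Omega_2)R-P$.

At the complex value $a_2\Omega_2=i\tau I$, $\tau>0$, we find $\im\langle Rc,Bc\rangle=-\tau|Rc|^2$ for $c\in\CC^W$. So $B$ is invertible there and $\|RB^{-1}\|\le1/\tau$. Hence $\det B$ is a nonzero polynomial in the entries of $\Omega_2$, and (i) holds with $M=RB^{-1}$. Letting $\tau\to\infty$ also shows that $(A+M)_{x'x''}$ is a nonzero rational function whenever $A_{x'x''}\neq0$.

The graph of nonzero off-diagonal entries of $A$ is connected, since otherwise two eigenvectors would have disjoint supports. So the corresponding graph of $\Lambda^0=A-E+M$ is almost surely connected.

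Now condition on $\Omega_2$ as well. This fixes $M$ and the proper subspace $\cS_0$. Both determinants in the statement are nonzero polynomials in the entries of $\Omega_1$. It remains to study $u$.

In the variables $w_{x'}=1/(a_1\omega(1,x'))$ we have $u_{x'}=-w_{x'}(\Lambda^0u)_{x'}$ for $x'\neq x$. For small $w$, iteration gives
\[
u_{x'}=\sum\ \prod_{i=1}^q\bigl(-w_{x_i}\Lambda^0_{x_ix_{i-1}}\bigr),
\]
where the sum runs over sequences $x=x_0,x_1,\dots,x_q=x'$ that do not return to $x$. Take a shortest path from $x$ to $x'$ in the graph of $\Lambda^0$. It has no chords, so no other sequence contributes to its monomial $w_{x_1}\cdots w_{x_q}$. This monomial therefore occurs in $u_{x'}$ and in no other coordinate of $u$. The coordinates of $u$ are thus linearly independent rational functions. A nonzero linear form vanishing on $\cS_0$ is then nonzero at $u$ almost surely.
\end{proof}

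\subsection{Spectral type and decay}

Let $\mathcal G_x$ be the random set of regular energies at which the conclusions of Proposition~\ref{prop:dich} and Lemma~\ref{lem:boundary}(i),(ii) hold. These conditions are jointly measurable in the energy and the disorder, and they do not involve $\omega(1,x)$. By Fubini's theorem, $\Sigma\setminus\mathcal G_x$ is almost surely Lebesgue null. So is $\{E\in\mathcal G_x:\det\Lambda=0\}$.

The spectral averaging formula \cite{SW} states that, for a self-adjoint $H_0$, a unit vector $\phi$ and a Borel set $B$,
\begin{equation}\label{eq:average}
\int_\R\langle\phi,\mathbf 1_B(H_0+s\phi\phi^*)\phi\rangle\,ds=\mathrm{Leb}(B).
\end{equation}
Apply it at the site $(1,x)$, conditionally on all the other disorder variables. Since $\omega(1,x)$ has a density, $\mu_x(\Sigma\setminus\mathcal G_x)=0$ almost surely.

Let $\Phi(n,E)$ be the matrix solution with $\Phi(0)=0$ and $\Phi(1)=I$. Write the matrix spectral measure of the first column as $\mathsf m(E)\,d\mu(E)$, where $\mathsf m\ge0$ and $\tr\mathsf m=1$. By induction the coordinate vectors satisfy $\delta_{(n,x)}=\sum_{x'}\Phi(n,H)_{xx'}\delta_{(1,x')}$. Consequently
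\[
\int\tr\bigl(\Phi(n,E)\,\mathsf m(E)\,\Phi(n,E)^\top\bigr)\,d\mu(E)=W\qquad(n\ge1).
\]
By Fatou's lemma, for $\mu$-almost every $E$ some nonzero solution with $\psi(0)=0$ has $\liminf\|Y_n\|<\infty$.

Suppose also that $E\in\mathcal G_x$. By \eqref{eq:dich}, every tail solution outside $\cS$ tends to infinity in norm. So our solution lies in $\cS$, and the equation at site $1$ reads $\Lambda\psi(1)=0$. Thus $\det\Lambda=0$, and $\mu_x$ is singular on $\Sigma$. By Lemma~\ref{lem:boundary}(ii), $\ker\Lambda$ is spanned by $u\notin\cS_0$. Proposition~\ref{prop:dich} gives the exact decay rate. The spectrum outside $\Sigma$ is discrete, so summing over $x$ proves (a).

The solution in (a) is square summable if $\vartheta<1/2$, or if $\vartheta=1/2$ and $\lambda^2\gamma>1/2$. In these cases $\mu$-almost every energy is an eigenvalue. There are only countably many eigenvalues, so $\mu$ is pure point there. If $\vartheta=1/2$ and $\lambda^2\gamma<1/2$, the solution is not square summable, so $\mu$ has no atoms there. Every eigenvalue is an atom of $\mu$, so (a) applies to each eigenvalue in $\Sigma$. This proves (b) and the first part of (c).

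\subsection{Local dimension}

Let $\vartheta=1/2$, so that $t_n=\lambda^2\log n+O(1)$. Fix $E\in\mathcal G_x$ with $\det\Lambda=0$ and $g:=\lambda^2\gamma(E)<1/2$. Normalize the null vector $u$ of $\Lambda$ to unit length. In \eqref{eq:dich} take $\cU=\{\psi(1)=0\}$, which is a complement of $\cS$ by Lemma~\ref{lem:boundary}(i).

For $z=E+i\delta$ and $c\in\CC^W$, let $\psi$ be the square-summable tail solution at energy $z$ with $\psi(1)=c$. Write $\psi(2)=M_zc$ and $\|\psi\|^2=\sum_{n\ge2}|\psi(n)|^2$. Let $F(z)$ be the block of $(H-z)^{-1}$ on the first column. Summation by parts and the equation at site $1$ give
\begin{equation}\label{eq:weyl}
\im\langle c,M_zc\rangle=-\delta\|\psi\|^2,\qquad F(z)=(\Lambda+\Delta)^{-1},\qquad \Delta=M_z-M-i\delta .
\end{equation}

\emph{Variation of constants.} In terms of the transfer matrices at the real energy $E$,
\[
Y_l=T_lY_{l-1}+(i\delta\psi(l),0).
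\]
Let $\mathcal Y^{(l)}$ be the tail solution at energy $E$ that equals $Y_l$ at time $l$. The difference $\mathcal Y^{(l)}-\mathcal Y^{(l-1)}$ has norm $\delta|\psi(l)|$ at time $l$. For small $\delta$, choose $n\in[1/\delta,2/\delta]$ with $\|Y_n\|\le C\sqrt\delta\,\|\psi\|$, and write
\begin{equation}\label{eq:telescope}
\mathcal Y^{(1)}=\mathcal Y^{(n)}-\sum_{l=2}^n\bigl(\mathcal Y^{(l)}-\mathcal Y^{(l-1)}\bigr).
\end{equation}

The $\cU$-component of $\mathcal Y^{(1)}$ equals $((M_z-M)c,0)$ at time $1$. By \eqref{eq:telescope}, \eqref{eq:dich} and Cauchy--Schwarz, for any $\epsilon>0$,
\[
|(M_z-M)c|\le Cn^{-g+\epsilon}\|Y_n\|+C\delta\sum_{l=2}^nl^{-g+\epsilon}|\psi(l)|\le C\delta^{1/2+g-\epsilon}\|\psi\| .
\]
Since $M$ is real symmetric, \eqref{eq:weyl} gives $\delta\|\psi\|^2\le|c|\,|(M_z-M)c|$. Hence $\|M_z-M\|\le C\delta^{2g-2\epsilon}$.

Now take $c=u$. The $\cS$-component of $\mathcal Y^{(1)}$ is the solution in (a), whose norm at time $n$ is $n^{-g+o(1)}$. Using \eqref{eq:telescope} and \eqref{eq:dich} at time $n$,
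\[
n^{-g-\epsilon}\le Cn^{\epsilon}\Bigl(\|Y_n\|+\delta\sum_{l=2}^n|\psi(l)|\Bigr)\le C\delta^{1/2-\epsilon}\|\psi\| .
\]
Hence $\delta\|\psi\|^2\ge C^{-1}\delta^{2g+4\epsilon}$. As $\epsilon$ is arbitrary and $2g<1$, we have shown that
\[
\|\Delta\|\le\delta^{2g+o(1)},\qquad -\im\langle u,\Delta u\rangle\ge\delta^{2g+o(1)} .
\]

\emph{The Poisson integral.} The matrix $\Lambda$ is invertible on $u^\perp$. The Schur complement formula gives $\langle u,Fu\rangle=1/\zeta$ and $\|F\|\le C/|\zeta|$, where $\zeta=\langle u,\Delta u\rangle+O(\|\Delta\|^2)$. Since $g>0$, both $|\zeta|$ and $-\im\zeta$ equal $\delta^{2g+o(1)}$. As $\im F$ is positive semidefinite, we conclude that
\begin{equation}\label{eq:poisson}
\int\frac{\delta^2\,d\mu(E')}{(E'-E)^2+\delta^2}=\delta\im\tr F(z)=\delta^{\,p+o(1)},\qquad p=1-2g\in(0,1).
\end{equation}

Fix $\epsilon\in(0,p)$. Equation \eqref{eq:poisson} gives $\mu([E-s,E+s])\le Cs^{p-\epsilon}$ for all $s>0$. For the reverse bound take $\delta=s^{1+\epsilon}$. Summing over dyadic shells, the region $|E'-E|>s$ contributes at most $C\delta^2s^{p-\epsilon-2}=Cs^{p+\epsilon}$ to \eqref{eq:poisson}. This is negligible compared with the total $s^{p+p\epsilon+o(1)}$. Therefore $\mu([E-s,E+s])\ge s^{p+p\epsilon+o(1)}$. Letting $\epsilon\downarrow0$ completes the proof of Theorem~\ref{thm:spectral}. \qed

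\end{document}
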